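# Active clustering in arbitrary models

Claude

*Autonomous unpublished manuscript*

## Abstract

In active clustering with bandit feedback, a learner samples $n$ arms adaptively to recover their partition into $K$ clusters of identically distributed arms. Outside the limit of vanishing error probability, the optimal cost is known only for particular families of distributions. We treat an arbitrary family, with clusters of mean size $m=n/K$.

Call $(J,I)$ feasible if $J$ labelled observations per cluster suffice to train a sequential classifier that reads $I$ observations on average and errs with probability about $\delta/n$. We prove that the optimal number of pulls per cluster lies between $\min\max(J,mI)$ and $\min(J+mI)$, up to factors $1+\varepsilon$ and constant factors in $\delta$. The upper value is attained in some models. The lower value is the exact answer when no single observation is decisive and $K$ is at most a small power of $n$. In that case, for polynomially small $\delta$, adaptivity saves only a constant factor per cluster over uniform sampling. For polynomial-time algorithms, under a standard hardness assumption, there is a model in which it saves a factor of almost $n$.

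**Keywords:** active clustering, pure exploration, hidden partition model, supervised classification, sequential testing

## 1 Introduction

### 1.1 What does active clustering cost?

A learner must sort items into groups and can request noisy observations of any item, as often as needed. Thuot's report [Thu] defines this problem for arbitrary distributions. It asks how many observations are necessary and what is gained by choosing them adaptively.

The report then studies Gaussian observations. Its ACB algorithm finds one representative of each cluster, samples each representative $J$ times, and classifies every other item from $I$ samples. The last two steps solve a supervised problem, and the report hopes that they account for the whole optimal budget. It leaves general models open.

**A model-free answer.** We show that the supervised problem governs active clustering in every model. We measure cost by the *load*, the largest number of pulls made in one cluster. Let $W^*$ be the optimal load. Up to factors $1+\varepsilon$, and constant factors in the error probability,
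$$\min_{(J,I)}\ \max(J,\,mI)\ \le\ W^*\ \le\ \min_{(J,I)}\ (J+mI), \tag{1}$$
where the minima run over the feasible pairs of the supervised problem.

1. Both inequalities hold without any assumption on the distributions, for $K$ up to order $n/\log^2(n/\delta)$ (Theorems 1 and 2). They differ by at most a factor 2, and this factor is needed (Proposition 1).
2. If single observations rarely have a large likelihood ratio, and $K$ is at most a small power of $n$, the left side of (1) is attained (Theorem 3). The same observations then serve for learning and for classification, although their labels are unknown when they are collected.

The algorithms behind (1) enumerate partitions, so these are statements about sample complexity.

### 1.2 Organization

Section 2 gives the setting and related work. Section 3 defines the supervised benchmark and proves the lower bound. Section 4 presents the two algorithms and discusses optimality and the benefits of active sampling. The proofs of its lemmas are postponed to Subsection 4.4. The Appendix collects standard inequalities.

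## 2 The active clustering problem

### 2.1 Setting and notation

**Definition 1 (Model).** A model $\mathcal Q$ is any set of $K$-tuples $(Q_1,\dots,Q_K)$ of probability distributions on a standard Borel space $\mathcal X$, with $K\ge2$. One tuple is fixed and unknown. The arms $a\in[n]$ have hidden labels $z_a$, independent and uniform on $[K]$. Each pull of $a$ returns a fresh draw from $Q_{z_a}$.

The learner knows $\mathcal Q$, chooses arms sequentially, stops, and returns a partition. Renaming the clusters does not change this task, so we assume that $\mathcal Q$ is closed under permutations of the $K$ coordinates.

**Definition 2 (Correctness).** An algorithm is *$(W,\delta)$-correct* if, for every tuple in $\mathcal Q$, with probability at least $1-\delta$ it returns the true partition after at most $W$ pulls in each cluster.

**Remark.** The optimal total budget lies between $W^*$ and $KW^*$. For two symmetric clusters, our bounds apply to the total budget without loss (end of Section 3).

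Throughout, $m=n/K$ and $L=\log(n/\delta)$. We write $Pf=\int f\,dP$, and $P^u$ for a product measure. Given $\varepsilon\in(0,1)$, we fix $\alpha\le1/20$ with $1/\alpha$ an integer and $\alpha/\varepsilon$ sufficiently small. Constants in $O(\alpha)$ are absolute. The constants $C$ (large) and $c$ (small) depend only on $\varepsilon$, and on the parameter $B$ once it is introduced.

### 2.2 Related work

Yang, Zhong and Tan [YZT24] introduced the Gaussian problem and found its optimal budget as $\delta\to0$ with the instance fixed. Finite alphabets are treated in the same limit in [YHTS25]. This limit hides the cost of learning the distributions. Thuot, Carpentier, Giraud and Verzelen [TCGV24] obtained the non-asymptotic minimax budget, up to constants and in polynomial time, for sub-Gaussian arms with separated means. Kernel methods are studied in [TVGV26].

For batch Gaussian clustering, sharp thresholds appear in [Nda22, CY21], and evidence of a computational gap in [EGV24].

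With two classes and a fixed test size, our benchmark is likelihood-free hypothesis testing [GP22, GHP23]. The closest predecessor of Theorem 1 is a reduction of Kumar, Pote and Scarlett [KPS26]. It turns a clustering algorithm with a fixed allocation into such a test, with constant error and up to constant factors. The Gaussian lower bound of [TCGV24] also passes through a supervised problem. Theorem 1 covers all adaptive algorithms in all models, loses a factor $1+\varepsilon$, and gives an error of order $\delta/n$.

We use several known ideas:

- Pairing a forward and a reverse martingale to exploit a leave-one-out bound comes from [ACSZ23].
- Checking a classifier on independent views of an item is the principle of co-training [BM98, BB10]. Running a learner on all labelings appears in [HKLM22].
- Lemma 3 follows the boosting arguments of [TTV09, VZ12], with the variational objective of [NWJ10]. See [MPV25, DT25] for related results on product distributions.
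- Lemma 5 uses an empirical version of Owen's formula for the Shapley value [Owe72].

## 3 Benchmark: supervised classification

### 3.1 Definitions and lower bound

**Definition 3 (Sequential classifier).** A sequential classifier, possibly randomized, reads i.i.d. observations until a stopping time $\tau$ and returns a label $\hat k$. Write $\mathbb P_k,\mathbb E_k$ when the observations follow $Q_k$. Its *risk* is $r=\frac1K\sum_k\mathbb P_k(\hat k\ne k)$.

**Definition 4 (Feasible pair).** Given $I$, the *loss* of a classifier is $\ell=\min(1,nr)$ if $\max_k\mathbb E_k\tau\le I$, and $\ell=1$ otherwise. The pair $(J,I)$ is *$\delta$-feasible* if some rule, given at most $J$ labelled draws from each $Q_k$, outputs a classifier with $\mathbb E\ell\le\delta$ for every tuple in $\mathcal Q$.

If $\ell<1$, the error under each $Q_k$ is at most $Kr<1/m$. Stopping at time $0$ then has probability at most $2/n$, so we may always assume $I\ge1/2$.

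> **Theorem 1.** Let $m\ge CL$. In every model, if a $(W,\delta)$-correct algorithm exists, then $\big((1+\varepsilon)W,\ (1+\varepsilon)W/m\big)$ is $C\delta$-feasible.

Hiding a new arm among simulated ones gives a classifier with error $\delta$. To reach $\delta/n$ with almost no extra data, we average over overlapping simulations.

### 3.2 Proof of Theorem 1

Set $u=W/(\alpha m)$ and $b=\lceil\alpha^2n\rceil$.

**First step: simulating the algorithm.** An *item* is a pair $\xi=(k,x)$, with $k$ uniform on $[K]$ and $x\sim Q_k^{\lfloor u\rfloor}$. Let $\omega$ consist of the algorithm's random seed, uniform labels for $n-b$ *ordinary* arms, and an infinite tape of draws from each $Q_k$.

A *run* on $b$ items puts them and the ordinary arms in uniformly random order and executes the algorithm. The first $\lfloor u\rfloor$ pulls of an item read its vector $x$. Every other pull reads the next entry of the tape of the arm's cluster.

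With independent items, a run has the law of the real interaction. Moreover, given the labels and the transcript, the positions of the items form a uniform $b$-subset of $[n]$.

Let $N_a$ be the number of pulls of arm $a$. Call a run *good* if:

- (i) it returns the true partition with load at most $W$;
- (ii) every cluster contains an ordinary arm;
- (iii) for every $k$, the sum of $N_a\wedge u$ over the items of label $k$ is at most $(1+\alpha)bW/n$.

Given (i), Chernoff's bound for sampling without replacement shows that (iii) fails with probability at most $Ke^{-\alpha^5m/3}$. Condition (ii) fails with probability at most $Ke^{-m/2}$. So a run is bad with probability at most $2\delta$.

**Second step: the classifier.** Draw $\omega$ and independent items $\xi_1,\dots,\xi_{2b}$. A *trial* on a new arm chooses $j$ uniformly in $\{b,\dots,2b-1\}$ and a uniform $(b-1)$-subset of $\xi_1,\dots,\xi_j$. It performs a run on these items and the new arm.

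The trial is abandoned if it needs more than $u$ pulls of the new arm or more than $W$ entries of a tape. It therefore never uses the new arm's label. It *votes $k$ at time $s$* if it ends with $s$ pulls of the new arm, and the group of that arm contains ordinary arms, all of label $k$.

Let $V_k(s)$ be the probability, over the choices of the trial, of a vote $k$ at a time at most $s$. It can be computed from the training data and the first $s$ observations of the new arm.

An *attempt* stops at the first $s\le u$ at which some $V_k(s)>\alpha$, and returns such a $k$. If there is no such $s$, the attempt is void. The classifier repeats attempts on fresh observations until one is not void.

Except with probability $\delta$, each label occurs in at most $5\alpha^2m$ items. Training then uses at most $W+5\alpha^2mu=(1+5\alpha)W$ draws per cluster. Otherwise the rule outputs an arbitrary classifier.

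**Third step: the risk.** Fix $\omega$ and the items. Let $U_j$ be the probability that a run on a uniform $b$-subset of $\xi_1,\dots,\xi_j$ is bad. Let $G_j(\xi)$ be the same probability for a uniform $(b-1)$-subset together with an item $\xi$. Then
$$U_{j+1}-U_j=\frac b{j+1}\big(G_j(\xi_{j+1})-U_j\big).$$
Given $\omega$, the U-statistics $(U_j)_{j\ge b}$ form a reverse martingale. Hence
$$\sum_{j=b}^{2b-1}\mathbb E(U_{j+1}-U_j)^2\le\mathbb EU_b^2\le2\delta .$$
Let bars denote averages over $b\le j<2b$. For an independent item $\xi$, convexity gives
$$\mathbb E\big(\bar G(\xi)-\bar U\big)^2\le8\delta/b .$$

Call $\xi$ *typical* if $\bar G(\xi)\le\alpha$. Let $\rho$ be the probability that $\xi$ is not typical, given $\omega$ and the training items. Since $\mathbb E\bar U\le2\delta$, Markov's inequality gives
$$\mathbb E\min(1,n\rho)\le\mathbb P(\bar U>\alpha/2)+\frac{4n}{\alpha^2}\cdot\frac{8\delta}{b}\le C\delta. \tag{2}$$
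A good run never casts a wrong vote. Thus an attempt on a typical item never returns a wrong label.

**Fourth step: the mean length.** Let $H_j(\xi)$ be the mean of $(N_{\rm new}\wedge u)\mathbf 1_{\rm good}$ over the runs defining $G_j(\xi)$. Let $\sigma$ be the length of an attempt, counted as $u$ if it is void.

Suppose that $\xi$ is typical and that the attempt has not returned a label by time $s\le u$. Then a proportion at least $1-2\alpha$ of the runs are good and have $N_{\rm new}>s$. Consequently
$$\sigma\le\bar H(\xi)/(1-2\alpha)\qquad\text{for typical }\xi. \tag{3}$$

Fix $k$ and put $X_j=H_j(\xi_{j+1})\mathbf 1\{\xi_{j+1}\text{ has label }k\}\in[0,u]$. Condition on $\omega$, on the unordered collection $\xi_1,\dots,\xi_{j+1}$, and on the later items. The conditional mean of $X_j$ is an average over $b$-subsets and over their members. By (iii), it is at most $(1+\alpha)W/n$.

In the forward direction, the conditional means of the $X_j$ given $\omega,\xi_1,\dots,\xi_j$ sum to $(b/K)\,\mathbb E_k\bar H$. Apply Lemma 6 in both directions with $\lambda=\alpha/u$. With probability at least $1-2e^{-L}$,
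$$(1-\alpha)\frac bK\,\mathbb E_k\bar H\le\sum_jX_j+\frac{uL}\alpha\le(1+\alpha)^2\frac{bW}n+\frac{2uL}\alpha .$$
For $m\ge L/\alpha^5$ we have $uL/\alpha\le\alpha bW/n$. So, except with probability $2\delta$, $\mathbb E_k\bar H\le(1+O(\alpha))W/m$ for all $k$.

If also $\rho\le1/n$, atypical items have probability at most $1/m$ in each cluster. By (3),
$$\mathbb E_k\sigma\le(1+O(\alpha))W/m+u/m\le(1+O(\alpha))W/m.$$
An attempt is then void with probability at most $\mathbb E_k\sigma/u\le2\alpha$. It follows that $\mathbb E_k\tau\le(1+\varepsilon)W/m$ and $r\le2\rho$. Together with (2), this gives $\mathbb E\ell\le C\delta$. ■

**Remark (two symmetric clusters).** Suppose that $K=2$ and that $Q_2$ is the image of $Q_1$ under a known involution, such as $x\mapsto-x$. Then Theorem 1 holds for every algorithm whose *total budget* is at most $2W$. Three changes are needed:

- One tape of length $2W$, built from $W$ draws of each cluster, serves both clusters.
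- In (iii) and in the fourth step, we sum over both labels and replace $W$ by $2W$. This bounds $(\mathbb E_1\sigma+\mathbb E_2\sigma)/2$.
- With probability $1/2$, each attempt applies the involution to its input and swaps its answer. This equalizes the two lengths.

## 4 Two algorithms for active clustering

### 4.1 The pilot algorithm

#### 4.1.1 Main result and theorem

In a general model there is no distance with which to find representatives. We instead train the supervised rule on every partition of a small set of arms, and keep a partition that predicts itself.

A *view* of an arm is a batch of fresh observations of a fixed size. A *duel* between two groups is a possibly randomized map from a view to one of these groups.

> **Algorithm 1 (Pilot).**
> 1. Set $m_0=\lceil3L/\alpha^2\rceil$. Pull each of the first $Km_0$ arms $\lceil J/((1-\alpha)m_0)\rceil$ times.
> 2. For each partition of these arms into $K$ groups, numbered by their first arms, train the supervised rule on the groups. Use an arbitrary classifier if a group has too few observations.
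> 3. For $k<l$, let $k$ win the duel against $l$ if the classifier returns $k$ within a view of size $\lceil8I\rceil$. Keep a partition that is stable in the sense of Lemma 1, with its classifier.
> 4. Run this classifier on each remaining arm. Restart it on fresh observations whenever it would exceed $I/\alpha$ pulls.

> **Theorem 2.** Let $m\ge CL^2$. In every model, if $(J,I)$ is $\delta$-feasible, then Algorithm 1 is $\big((1+\varepsilon)(J+mI),\,C\delta\big)$-correct.

#### 4.1.2 Proof of Theorem 2

**Lemma 1.** Consider at most $n$ arms with fixed labels, among which all $K$ labels occur. For each partition into $K$ nonempty groups, fix a duel for each pair of groups. Assume that, for the true partition, each cluster wins each of its duels with probability at least $3/4$ on its own views.

Draw $D=\lceil160L\rceil$ views of every arm. Call a partition *stable* if, for every arm, its group wins each of its duels on at least $5D/8$ of that arm's views. With probability at least $1-\delta$, the true partition is the only stable one.

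**First step: the pilot arms.** Except with probability $2\delta$, each cluster has between $(1-\alpha)m_0$ and $(1+\alpha)m_0$ pilot arms. Let $\ell$ and $r$ refer to the classifier trained on their true partition.

If $\ell<1$, its duels succeed with probability at least $1-1/8-1/m\ge3/4$. By Lemma 1, it is the classifier kept, except with probability $\delta$. The load so far is at most $(1+3\alpha)J+CL^2I$. The second term is at most $\alpha mI$ by the assumption on $m$.

**Second step: the other arms.** An execution of the classifier is restarted with probability at most $\alpha$. So the probability of misclassifying some arm is at most $2nr$.

Within one cluster, the executions are independent. Their lengths lie in $[0,I/\alpha]$ and have mean at most $I$. By Chernoff's bound, except with probability $C\delta$, every cluster satisfies the following:

- it has at most $(1+\alpha)m$ arms;
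- these arms need at most $(1+O(\alpha))m$ executions;
- these executions use at most $(1+O(\alpha))mI$ pulls.

The total failure probability is at most $2\mathbb E\ell+C\delta$. ■

### 4.2 The recycling algorithm

#### 4.2.1 Main result and theorem

> **Theorem 3.** Fix $B\ge1$. Let $(J,I)$ be $\delta$-feasible, with $n\ge C$ and $\max(K,L,\log I)\le n^c$. Assume that every tuple in $\mathcal Q$ satisfies
> $$Q_k\big(dQ_k/dQ_l>B\big)\le c/I\qquad\text{for all }k\ne l, \tag{4}$$
> where the ratio may be infinite. Then Algorithm 2 below is $\big((1+\varepsilon)\max(J,mI),\,C\delta\big)$-correct. It uses three rounds of sampling.

Condition (4) says that a batch of $I$ observations is unlikely to contain a decisive one. Under it, Theorems 1 and 3 match.

The algorithm will have to choose among many classifiers, and an error of $\delta/n$ is too small to be checked on the available data. We therefore replace each classifier by a sum of bounded scores, whose error is controlled by expectations that can be checked.

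Set $M=\log(2B)$ and $\beta=\alpha e^{-2M}/36$. A *score* is a function $g:\mathcal X\to[-M,M]$. Its value for a law $Q$ against a law $P$ is
$$\mathcal D_\beta(g)=Q(g-\beta g^2)-P(e^g-1+\beta g^2).$$
A *witness of strength $v$* is a function $w$, given together with the number $v$, such that
$$Pe^w\le1,\qquad Qe^{-\beta w}\le e^{-\beta v}.$$
On $t$ observations, the witness *accepts* if $\sum_iw(x_i)\ge(1-\alpha)tv$. By Markov's inequality, it accepts under $P$ with probability at most $e^{-(1-\alpha)tv}$, and rejects under $Q$ with probability at most $e^{-\alpha\beta tv}$.

Given witnesses for all ordered pairs of clusters, we return $k$ if it is the only label whose witnesses all accept. Otherwise we abstain. If all strengths are at least $v>0$, then in every cluster
$$\mathbb P(\text{wrong label})\le Ke^{-(1-\alpha)tv},\qquad \mathbb P(\text{wrong label or abstention})\le2Ke^{-\alpha\beta tv}. \tag{5}$$

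**Lemma 2 (Selection).** Let $\mathcal G$ be a finite set of scores.

(a) Take $\lceil CI(\log|\mathcal G|+L)\rceil$ or more draws from a law $R$. With probability at least $1-\delta/n^3$, for all $g\in\mathcal G$, the empirical means of $g-2\beta g^2$ and of $e^g-1+2\beta g^2$ are within $\beta Rg^2+1/I$ of their expectations.

(b) Let $\hat q(g)$ estimate $Q(g-2\beta g^2)$ and let $\hat p(g)$ estimate $P(e^g-1+2\beta g^2)$, with these accuracies. Let $\hat g$ maximize $\hat q-\hat p$, and put $v=\hat q(\hat g)-\hat p(\hat g)-2/I$. Then $\hat g-\hat p(\hat g)-1/I$ is a witness of strength $v$, and
$$\mathcal D_\beta(\hat g)\ge v\ge\max_{\mathcal G}\mathcal D_{3\beta}-4/I .$$

The lemma also holds with $3\beta$ in place of $\beta$. By Jensen's inequality, a witness for $3\beta$ is a witness for $\beta$.

**Lemma 3 (Scores from a classifier).** Under the assumptions of Theorem 3, fix a classifier with $\ell<1$ and risk $r$. Put $\Lambda=\min\big(L,\log\frac1{Kr}\big)\ge\log m$. From at most $\alpha mI$ further labelled draws per cluster, one can compute a score and a witness for each ordered pair of clusters. With probability at least $1-\delta$, the witnesses are valid, and all values $\mathcal D_{3\beta}$ and all strengths are at least $(1-6\alpha)\Lambda/I$.

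We call *training* the supervised rule followed by Lemma 3. Set $\gamma=\alpha^2\beta/12$ and $\zeta=n^{-\gamma}$, and take $c\le\gamma/4$.

> **Algorithm 2 (Recycling).**
> 1. From each arm, draw $t=\lceil(1+20\alpha)\max(I,J/m)\rceil$ *main* observations and two views of size $\lceil\alpha I\rceil$. Split the arms into $1/\alpha$ folds of nearly equal size. Perform lines 2–5 for each fold, in parallel.
> 2. A *candidate* is a labeling $z'\in[K]^n$ that uses each label at least $(1-2\alpha)m$ times outside the fold. For each candidate, train on the main observations outside the fold, labelled by $z'$.
> 3. Call $z'$ *stable* if its witnesses return $z'_a$ on both views of $a$, for all but at most $\zeta^2n$ arms. Let $\tilde z$ be one stable candidate, and let $\mathcal G$ collect the scores of all stable candidates.
> 4. For each label of $\tilde z$, choose $2\lceil CL\rceil+1$ random arms with this label, with replacement. Pull each $\lceil CI\zeta n\log n\rceil$ times. Take the medians, over these arms, of the empirical means in Lemma 2(a). Select a witness for each ordered pair of labels by Lemma 2(b).
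> 5. Classify the arms of the fold from their main observations. In case of abstention, classify again from $\lceil CIL\rceil$ fresh observations.
> 6. Rename the labels of each fold so that its $\tilde z$ is closest to that of the first fold. Return the resulting partition.

#### 4.2.2 Proof of Theorem 3

Since $\mathcal D_{3\beta}\le M+1$, Lemma 3 implies $I\ge(\log m)/(2M+2)$. Rounding the sample sizes therefore has a negligible cost.

We condition on the labels. Except with probability $C\delta$, every cluster has at most $(1+\alpha)m$ arms and $z$ is a candidate in every fold. Fix a fold, and let $\ell,r,\Lambda$ refer to the candidate $z$. We work on the event that $\ell<1$ and that the conclusion of Lemma 3 holds.

**First step: approximate labels.** The witnesses of $z$ have strength at least $(\log m)/(2I)$. By (5), a view fails to receive its true label with probability at most $2Kn^{-3\gamma}\le\zeta^2/4$. So $z$ is stable, except with probability $e^{-\zeta^2n/6}\le\delta$.

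**Lemma 4.** With probability at least $1-\delta$, every stable candidate differs from a renaming of $z$ on at most $\zeta n$ arms.

There are then at most $K!\,(nK)^{\zeta n}$ stable candidates, so $\log|\mathcal G|+L\le C\zeta n\log n$.

**Second step: selection.** Rename the clusters to agree with $\tilde z$. An arm chosen in line 4 lies in the intended cluster with probability at least $1-2\zeta n/m\ge3/4$. Except with probability $C\delta$, a strict majority do so for every label, and Lemma 2(a) holds for all chosen arms.

The medians then have the accuracy required by Lemma 2(b). The set $\mathcal G$ contains the scores of $z$. So every selected witness has strength at least $(1-6\alpha)\Lambda/I-4/I\ge(1-7\alpha)\Lambda/I$.

**Third step: classification.** Lines 2–4 for this fold do not use its main observations. We may thus apply (5) to them. Since $(1-\alpha)(1-7\alpha)(1+20\alpha)\ge1+\alpha$, an arm receives a wrong label with probability at most
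$$Ke^{-(1+\alpha)\Lambda}\le Km^{-\alpha}(Kr+\delta/n)\le r+\delta/n .$$
As in the first step, at most $\zeta^2n$ arms abstain, except with probability $\delta$. By (5), the second classification of such an arm fails with probability at most $\delta/n$. Altogether, the fold fails with probability at most $\mathbb E\ell+C\delta$.

In line 6, the right renaming gives a Hamming distance at most $2\zeta n$. Any other gives at least $m-2\zeta n>2\zeta n$. So the folds are aligned correctly.

Finally, line 1 has load $(1+O(\alpha))\max(J,mI)$. Lines 4 and 5 use, over all folds and clusters, at most
$$CKL\,I\zeta n\log n+C\zeta^2n\,IL\le\alpha mI$$
pulls. Lines 1, 4 and 5 are the three rounds of sampling. ■

### 4.3 Comments on Theorems 1–3

#### The Gaussian model

Gaussian observations can be divided, so condition (4) can always be arranged.

**Corollary 1.** Let $Q_k=\mathcal N(\mu_k,\sigma^2\mathrm{Id}_d)$, with $\sigma$ known and $d$ arbitrary. Let the centers range over any set of configurations of diameter at most $R\sigma$. If $(J,I)$ is $\delta$-feasible, $n\ge C$ and $\max(K,L,\log I,\log R)\le n^c$, then there is a $\big((1+\varepsilon)\max(J,mI)+2m,\ C\delta\big)$-correct algorithm.

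*Proof.* Let $N=\lceil\max(R^4,I,n)\rceil$. By sufficiency, one observation is equivalent to $N$ independent observations with covariance $N\sigma^2\mathrm{Id}_d$. In the divided model, $(NJ,NI)$ is $\delta$-feasible. The log-likelihood ratio exceeds $1$ with probability at most $e^{-N/(8R^2)}\le e^{-\sqrt N/8}\le c/(NI)$. Apply Theorem 3 with $B=e$. Simulating its algorithm wastes at most one pull per arm. ■

Thus (1) is resolved, up to the rounding term $2m$, under any structural constraint on the centers, such as sparsity or low rank.

#### Optimality?

Without (4), the right side of (1) can be the truth.

**Proposition 1.** Let $K=2$, $p\in(0,1]$ and $n\ge C$. There is a model in which $\big((1+\varepsilon)m/p,\ 1/p\big)$ is $(1/n)$-feasible, but no algorithm is $\big((2-\varepsilon)m/p,\ 1/2\big)$-correct.

*Proof.* Name the labels $0$ and $1$, and let $s\in\mathbb F_2^n\setminus\{0\}$ be unknown. With probability $1-p$, an observation is blank. Otherwise it is uniform on $\{x:\langle x,s\rangle=k\}$, where $k$ is the label. The model also contains the swapped pairs.

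Except with exponentially small probability, the training sample contains at least $(1+\varepsilon/2)n$ non-blank vectors. Each of them rules out a given wrong $s$, with a given order of the labels, with probability $1/2$. A union bound shows that they determine the pair of laws. The classifier then waits for one non-blank observation.

For the lower bound, draw $s$ uniformly and stop the algorithm after at most $(2-\varepsilon)n/p$ pulls. With probability $1-o(1)$, it has seen at most $(2-\varepsilon/2)n$ vectors. While their rank is at most $(1-\varepsilon/4)n$, a new vector falls in their span with probability at most $2^{1-\varepsilon n/4}$. So, with probability $1-o(1)$, they satisfy at most $(1-\varepsilon/4)n$ independent linear relations.

The posterior of $(s,z)$ is uniform on the solutions of the observed linear equations with $s\ne0$. These form at least half of all solutions. The projection of the solution space on $z$ is cut out by one equation per relation, so it has dimension at least $\varepsilon n/4$. Every partition therefore has posterior probability at most $4\cdot2^{-\varepsilon n/4}$. ■

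#### Benefits of active sampling compared to uniform sampling

**Corollary 2.** Suppose that $m\ge CL$ and that a $(W,\delta)$-correct algorithm exists. Uniform sampling recovers the partition with probability at least $1-C\delta$ from

- (a) $CL\,W/m$ pulls per arm, in every model;
- (b) $C(L/\log n)\,W/m$ pulls per arm, if the remaining assumptions of Theorem 3 or Corollary 1 hold with $I=2W/m$.

*Proof.* By Theorem 1, $(J,I)=(2W,2W/m)$ is $C\delta$-feasible. Use $CW/m$ pulls per arm for training, and apply Lemma 1 to all $n$ arms. For (a), use the duels of Algorithm 1. For (b), use the witnesses of Lemma 3 as duels. They succeed with probability at least $3/4$ on views of size $CI/\log m$. In the Gaussian case, first divide the observations as above. ■

The logarithm in (a) is needed. In the model of Proposition 1 with $p\le1/2$, uniform sampling requires order $(\log n)/p$ pulls per arm merely to see a non-blank observation of every arm.

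In case (b), take $\delta$ polynomially small. An algorithm that divides its budget evenly between clusters then gains only a constant factor over the best uniform procedure. The gain for polynomial-time algorithms can be much larger in other models.

To show this we use learning parity with noise (LPN). Its task is to recover $s\in\mathbb F_2^n$ from pairs $(x,\langle x,s\rangle+e)$, with $x$ uniform and $e$ Bernoulli. It is conjectured to need superpolynomial time at noise rate $n^{-1+\kappa}$, for every fixed $\kappa\in(0,1)$; see [BLVW19]. It is used for a related separation in reinforcement learning in [GMR24].

**Proposition 2.** There is a model with $K=2$ in which:

- a polynomial-time active algorithm has budget $O(n\log n)$ and error $O(1/n)$;
- so does a uniform algorithm with unbounded running time;
- a polynomial-time uniform algorithm with $t\ge\sqrt n$ pulls per arm and error at most $1/2$ would solve LPN at noise rate $1-2^{-1/(2t)}\asymp1/t$, with probability at least $1/2-o(1)$.

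Under the conjecture, efficient uniform sampling therefore needs a budget $n^{2-o(1)}$.

*Proof.* Let one cluster produce $(x,\langle x,s\rangle)$ and the other produce uniform pairs in $\mathbb F_2^n\times\mathbb F_2$.

The active algorithm pulls $\lceil\log_2n\rceil$ arms $2n$ times each and finds $s$ by Gaussian elimination. It then checks $\lceil2\log_2n\rceil$ equations per arm. The unbounded uniform algorithm uses Lemma 1, with eight training pulls per arm and duels that check two equations.

For the last claim, give each arm $2t$ LPN samples. Multiply their matrix $X$ and their right-hand sides by a hidden uniform $t\times2t$ binary matrix $Y$. It has full rank except with probability $2^{-t}$. Given a full-rank $Y$, the matrix $YX$ is uniform.

The noise vector $e$ is zero with probability $1/2$, and otherwise $Ye$ is uniform. So we obtain an instance of the model, up to total variation $O(n2^{-t})$. Clustering separates the noiseless equations from the others, and elimination gives $s$. ■

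### 4.4 Proofs of Lemmas 1–4

#### Proof of Lemma 1

By Hoeffding's inequality, a winning frequency deviates by $1/8$ in a given direction with probability at most $e^{-D/32}\le\delta/n^5$. So the true partition is stable except with probability $\delta/n^3$.

For another partition $\Pi$, consider maps $\pi$ from the true clusters to the groups of $\Pi$. Call $a$ exceptional if $a\notin\pi(z_a)$. Let $s$ be the minimum number of exceptional arms over all $\pi$. Both partitions have $K$ nonempty groups, so $s\ge1$.

Under $Q_k$, at most one group wins all its duels with probability above $1/2$. Hence at least $s$ arms have a duel that their group wins with probability at most $1/2$. By independence, $\Pi$ is stable with probability at most $(\delta/n^5)^s$.

For a minimizing $\pi$, every group outside its image consists of exceptional arms. Thus $\Pi$ is obtained from the true partition by at most $s$ mergers and $s$ moves of one arm. There are at most $n^{4s}$ such partitions. We conclude with $\sum_{s\ge1}(\delta/n)^s\le2\delta/n$. ■

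#### Proof of Lemma 2

Both functions in (a) are bounded in absolute value by $C|g|$. Apply Lemma 6 to them and to their negatives, with $\lambda$ a small constant multiple of $\beta$. A union bound over $\mathcal G$ gives (a).

The accuracies in (b) give
$$\mathcal D_{3\beta}-2/I\le\hat q-\hat p\le\mathcal D_\beta+2/I,$$
which proves the bounds on $v$. They also give $Pe^{\hat g}\le1+\hat p+1/I\le e^{\hat p+1/I}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$Qe^{-\beta\hat g}\le\exp\big(-\beta Q(\hat g-\beta\hat g^2)\big)\le e^{-\beta(\hat q-1/I)} .$$
These are the two witness inequalities. ■

#### Proof of Lemma 3

We first turn a statistic of $u$ observations into a function of one observation. It is essential that the variance below is of order $1/u$ and that only order $u$ draws are used.

**Lemma 5.** Let $f:\mathcal X^u\to[-A,A]$, with $A\ge1$, satisfy $Q^uf-R^uf\ge\alpha$. Let $N=\lceil(48A/\alpha)^2\rceil$. From $Nu$ draws of each of $Q$ and $R$, one can compute $h:\mathcal X\to[-A,A]$ such that, with probability at least $1/2$,
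$$(Q-R)h\ge\frac{\alpha}{2u},\qquad\operatorname{Var}_Rh\le\frac{64A^2}u .$$

*Proof.* For each $i\le u$, form independent empirical measures $\hat Q_i,\hat R_i$ from $N$ draws each. For $s\in[0,1]$, put $R_s=(1-s)R+sQ$ and $\hat R_{s,i}=(1-s)\hat R_i+s\hat Q_i$.

Let $F(s)$ be the integral of $f$ against $\bigotimes_i\hat R_{s,i}$. Let $h_{s,i}(x)$ be the same integral with coordinate $i$ fixed at $x$. Define
$$h=\frac1u\sum_{i=1}^u\int_0^1h_{s,i}\,ds .$$

Put $\nu_i=\hat R_{s,i}-R_s$ and $\dot\nu_i=(\hat Q_i-Q)-(\hat R_i-R)$. These random measures are centered, and for bounded $\varphi$,
$$\mathbb E(\nu_i\varphi)^2\le\frac{R_s\varphi^2}N,\qquad\mathbb E(\dot\nu_i\varphi)^2\le\frac{R_s\varphi^2}{Ns(1-s)}. \tag{6}$$

Let $f=\sum_{S\subseteq[u]}f_S$ be the Hoeffding decomposition under $R_s^u$. Each $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them, and $\sum_S\|f_S\|_2^2\le A^2$. Write $\nu_S=\bigotimes_{i\in S}\nu_i$. Then $F(s)=\sum_S\nu_Sf_S$, and $h_{s,i}$ equals $\sum_{S\ni i}\nu_{S\setminus i}f_S$ plus a constant. Differentiating the product that defines $F$ gives
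$$F'(s)=\sum_i(Q-R)h_{s,i}+\mathcal E(s),\qquad\mathcal E(s)=\sum_S\sum_{i\in S}(\dot\nu_i\otimes\nu_{S\setminus i})f_S .$$

Terms with different sets $S$ are uncorrelated. Applying (6) one coordinate at a time, and using $N\ge4$, we get
$$\mathbb E\big(F(s)-R_s^uf\big)^2\le\frac{A^2}N,\qquad \sum_i\mathbb E\operatorname{Var}_{R_s}h_{s,i}\le\sum_S|S|N^{1-|S|}\|f_S\|_2^2\le A^2,$$
$$\mathbb E\,\mathcal E(s)^2\le\sum_S\frac{|S|^2N^{-|S|}}{s(1-s)}\|f_S\|_2^2\le\frac{A^2}{Ns(1-s)} .$$
Integrating $F'$ over $[0,1]$ yields
$$\mathbb E\big|u(Q-R)h-(Q^uf-R^uf)\big|\le(2+\pi)A/\sqrt N\le\alpha/8 .$$
Also $\operatorname{Var}_R\le\operatorname{Var}_{R_s}/(1-s)$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E\sqrt{\operatorname{Var}_Rh}\le\frac A{\sqrt u}\int_0^1\frac{ds}{\sqrt{1-s}}=\frac{2A}{\sqrt u}.$$
By Markov's inequality, each conclusion fails with probability at most $1/4$. ■

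We now prove Lemma 3 for $Q=Q_k$ against $P=Q_l$.

**First step: a separating statistic.** By (4), the set $\{1/B\le dQ/dP\le B\}$ has probability at least $1-2c/I$ under both laws. Let $P',Q'$ be the laws conditioned on it. Then $e^{-M}\le dQ'/dP'\le e^M$.

Put $u=\lceil I/\alpha\rceil$, $\mathcal A=\{\tau\le u,\ \hat k=k\}$ and $v_0=(1-4\alpha)\Lambda/I$. Averaging over the classifier's randomness, define
$$f(x_1,\dots,x_u)=\mathbb E\big[\mathbf 1_{\mathcal A}-(1-4\alpha)(\tau\wedge u)/I\ \big|\ x_1,\dots,x_u\big].$$
Then $|f|\le A:=2/\alpha$ and $Q^uf\ge3\alpha-1/m$. For small $c$, it follows that $(Q')^uf\ge2\alpha$. The event $\mathcal A$ has probability at most $e^{-\Lambda}$ under $P$, and hence at most $e^{-\Lambda}(1-2c/I)^{-u}\le2e^{-\Lambda}$ under $P'$.

If $\mathrm{KL}(R,P')\le v_0$, Lemma 7 gives $R^uf\le(2\log2)/\Lambda\le\alpha$. Therefore
$$\mathrm{KL}(R,P')\le v_0\quad\Longrightarrow\quad(Q')^uf-R^uf\ge\alpha. \tag{7}$$

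**Second step: a concave objective.** Let $[x]$ denote $x$ clipped to $[-M,M]$. Put
$$\psi(x)=\int_0^xe^{[y]}dy,\qquad\mathcal V(G)=Q'G-P'\psi(G).$$
Given functions $h_1,\dots,h_j$ bounded by $A$, maximize $\mathcal V$ over $G=\theta_0+\sum_{i\le j}\theta_ih_i$, with $\theta_0\in\mathbb R$ and $|\theta_i|\le1$ for $i\ge1$. A maximizer exists because $\mathcal V\to-\infty$ as $|\theta_0|\to\infty$. Call it $G$, and put $g=[G]$ and $R=e^gP'$.

Optimality in $\theta_0$ shows that $R$ is a probability measure, which forces $|\theta_0|\le jA$. Shrinking $G$ toward zero cannot increase $\mathcal V$, so $(Q'-R)G\ge0$. Moreover,
$$\mathcal V(G)=(Q'-R)G+P'(ge^g-e^g+1),$$
and the last term is $\mathrm{KL}(R,P')$. The bounds on $dQ'/dP'$ imply $\mathcal V(G)\le\mathcal V(g)=Q'g$. Thus
$$\tfrac12e^{-M}P'g^2\le\mathrm{KL}(R,P')\le\mathcal V(G)\le Q'g. \tag{8}$$

Suppose that $\mathcal V(G)\le v_0$. By (7) and (8), Lemma 5 applies to $Q'$ and $R$. Let $h$ satisfy its conclusion. For $|y|\le1/2$ we have $\psi(x+y)\le\psi(x)+\psi'(x)(y+y^2)$. With $\theta=\alpha/(256A^2)$, this gives
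$$\mathcal V\big(G+\theta(h-Rh)\big)\ge\mathcal V(G)+\theta(Q'-R)h-\theta^2\operatorname{Var}_Rh\ge\mathcal V(G)+\frac{\theta\alpha}{4u}. \tag{9}$$
So adding $h_{j+1}=h$ raises the maximum by at least $1/(CI)$. The maximum starts at $0$ and never decreases. After at most $CL$ such gains, it exceeds $v_0$.

**Third step: a computable list.** The maximizers depend on the unknown laws, so we enumerate their coefficients. Let $j^*=\lceil CL\rceil$. A *recipe* specifies, for each $j\le j^*$, a coefficient vector in the above ranges, on a grid of mesh $c/(Ij^*)$.

At stage $j$, the recipe defines a clipped combination $\tilde g$ of $1,h_1,\dots,h_j$. We take $Nu$ fresh draws from $Q$ and $\lceil Cu\rceil$ from $P$. We keep each draw from $P$ with probability $e^{\tilde g-M}$. Applying the construction of Lemma 5 to the draws from $Q$ and the first $Nu$ kept draws gives $h_{j+1}$. If too few are kept, we set $h_{j+1}=0$.

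All recipes and all pairs of clusters share the draws reserved for each stage. This uses at most $CLI$ draws per cluster. The final scores $\tilde g$ form a list of logarithmic size at most $CL^2\log(LI)\le n^{4c}$.

Consider the recipe that rounds the true maximizer at every stage. Its choice at a stage depends only on earlier draws, and $\|\tilde g-g\|_\infty\le Cc/I$. For small $c$, the input to Lemma 5 is within total variation $1/4$ of $Nu$ draws from each of $Q'$ and $R$.

As long as the maximum is at most $v_0$, the gain (9) therefore occurs with conditional probability at least $1/4$. By Chernoff's bound, the final maximum exceeds $v_0$, except with probability $\delta/n^3$.

For the final $g$, we have $P'e^g=1$, and (8) gives $(P'+Q')g^2\le4e^{2M}Q'g$. So its value $\mathcal D_{9\beta}$ for $Q'$ against $P'$ is at least $(1-\alpha)v_0$. Rounding, and returning to $Q$ and $P$, costs at most $1/I$.

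Finally, apply Lemma 2 with $3\beta$ to the list, using $CIn^{4c}$ further draws per cluster. The selected score has value $\mathcal D_{3\beta}$, and its witness has strength, at least
$$(1-\alpha)v_0-5/I\ge(1-6\alpha)\Lambda/I.$$
The total number of draws per cluster is below $\alpha mI$. A union bound over the pairs concludes. ■

#### Proof of Lemma 4

Condition on everything except the views. For a candidate $z'$, define
$$\mathcal L(z')=\max_p\prod_{a=1}^np(z'_a\mid z_a),$$
where $p$ ranges over $K\times K$ stochastic matrices. A maximizer is determined by the contingency table of $(z,z')$. For fixed $p$, the products sum to $1$ over all labelings. Hence
$$\sum_{z'}\mathcal L(z')\le(n+1)^{K^2}. \tag{10}$$

Let $p(l\mid k)$ be the probability that the witnesses of $z'$ return $l$ on a view from $Q_k$, counting abstention as label $1$. Let $E$ be a set of $\lfloor\zeta^2n\rfloor$ arms. Comparing $p$ with the stochastic matrix $(1-1/n)p+1/(nK)$ gives
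$$\prod_{a\notin E}p(z'_a\mid z_a)\le4(nK)^{\zeta^2n}\mathcal L(z').$$
The two views are independent. A union bound over $E$ yields
$$\mathbb P(z'\text{ is stable})\le16\,n^{5\zeta^2n}\mathcal L(z')^2. \tag{11}$$

Suppose that $z'$ differs from every renaming of $z$ on more than $\zeta n$ arms. For any stochastic $p$, let $\pi(k)$ be a most likely label under $p(\cdot\mid k)$. Each arm with $z'_a\ne\pi(z_a)$ contributes a factor at most $1/2$. There are more than $\zeta n$ such arms if $\pi$ is a permutation. Otherwise $\pi$ misses a label, and there are at least $m/2>\zeta n$. Thus $\mathcal L(z')\le2^{-\zeta n}$.

By (10) and (11), the probability that any such candidate is stable is at most
$$16\,n^{5\zeta^2n}(n+1)^{K^2}2^{-\zeta n}\le\delta. \qquad ■$$

## 5 Conclusion

For balanced clusters, the optimal load of active clustering is determined within a factor 2 by a supervised problem, whatever the distributions. It is determined to first order under the assumptions of Theorem 3. To study a new model, it is therefore enough to study the trade-off between the training size of a sequential classifier and its mean length.

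Three questions remain open. Our results do not give the best division of a total budget between clusters of very different difficulty. We do not know how fast the bound $B$ in (4) may grow with $n$. Finally, it would be useful to identify the models in which the recycling of Theorem 3 can be done in polynomial time.

## A Appendix: standard inequalities

We use the usual Chernoff and Hoeffding bounds for bounded independent variables. They also hold for sampling without replacement [Hoe63].

**Lemma 6.** Let $(X_i)$ be a finite adapted sequence, let $\mathbb E_{i-1}$ denote conditional expectation given the past, and let $\lambda>0$ satisfy $\lambda|X_i|\le1$. For $x>0$, with probability at least $1-e^{-x}$,
$$\sum_i\big(X_i-\mathbb E_{i-1}X_i\big)\le\lambda\sum_i\mathbb E_{i-1}X_i^2+x/\lambda .$$

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_i(\lambda X_i-\lambda\mathbb E_{i-1}X_i-\lambda^2\mathbb E_{i-1}X_i^2)$ is a supermartingale. Apply Markov's inequality. ■

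**Lemma 7** (a consequence of [KCG16, Lemma 1]). Let $\tau$ be a bounded stopping time for i.i.d. observations, possibly with independent randomization, and let $\mathcal A$ be determined at time $\tau$. For mutually absolutely continuous laws $R$ and $P$,
$$\mathbb E_R[\tau]\,\mathrm{KL}(R,P)\ge\mathbb P_R(\mathcal A)\log\frac1{\mathbb P_P(\mathcal A)}-\log2 .$$
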